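# False localization of change-points in record-filtered network traffic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *TopRank* and *DTopRank* algorithms localize network attacks by applying a rank test to packet counts censored by the traffic of other addresses. We ask how strongly this other traffic can incriminate an address whose own traffic does not change. Consider a window of $P$ time slots. With one monitor, the Brownian bridge calibration remains asymptotically conservative under any independent background, however nonstationary. If the background can react to the past, the worst-case order of the statistic is exactly $\sqrt{\log P}$ for continuous data. With two or more monitors, an attack on another address can drive it to order $\sqrt P$. This failure comes from the aggregation itself: we determine the best error exponent attainable from the aggregated series, and show that it equals the exponent for arbitrary informative censoring. Adding the monitors' comparisons instead of their counts restores localization under an independent background.

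## 1 Introduction

A system that detects a Denial of Service attack should also name its target. Since a network carries too many destination addresses to follow them all, the *TopRank* algorithm of Lévy-Leduc and Roueff (2009) keeps only the $M$ largest packet counts in each time slot. It then applies the change-point test of Gombay and Liu (2000), based on the scores of Gehan (1965) and Mantel (1967), to each censored series. In the *DTopRank* algorithm of Lung-Yut-Fong, Lévy-Leduc and Cappé (2012), several monitors filter their data in this way, and a collector tests the sums of their lower and upper bounds.

These methods are calibrated by assuming that the *censored* series is i.i.d. However, each address is censored by the others. An attack on one address can thus invalidate the assumption for all the rest, precisely when localization is needed.

Two kinds of departure from i.i.d. censoring have been studied in survival analysis. The first is unequal independent censoring, treated by Breslow (1970) and Janssen (1991) for comparisons of samples. Hušková and Neuhaus (2004) construct change-point tests for this setting. The second is follow-up chosen from interim data. Bauer and Posch (2004) and Magirr et al. (2014) show that it can inflate the level of the log-rank test; the worst case in the latter work comes from stopping a Brownian motion at a favourable time. To our knowledge, these works give neither the worst-case behaviour of the *TopRank* statistic nor the limits of inference from sums of censored counts.

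This paper addresses both points. For one monitor, we show that the usual critical values survive arbitrary independent censoring, and we find the exact order of their failure under censoring that depends on the past. For several monitors, we show that summation allows independent censoring to imitate informative censoring. This yields the optimal error exponent at the collector.

Section 2 describes the methods and the null hypothesis. Section 3 deals with a single monitor and Section 4 with aggregated data. The proofs are given in the appendix.

## 2 Description of the methods

### 2.1 Filtering, aggregation and testing

Fix an address, and let $N^k(t)\geq0$ be its count at monitor $k\le K$ in slot $t\le P$. Its *threshold* $C^k(t)$ is the $M$-th largest count among the other addresses at that monitor, or zero if there are fewer than $M$. The count is *recorded* if $N^k(t)>C^k(t)$. Ties, which the original description leaves open, are thus treated as censored. The local and aggregated bounds are

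$$\underline X^k=N^k\mathbf 1(N^k>C^k),\qquad \overline X^k=N^k\vee C^k,\qquad \underline Z=\sum_k\underline X^k,\qquad \overline Z=\sum_k\overline X^k .$$

Monitor $k$ compares two slots through

$$h^k(s,t)=\mathbf 1\big(\underline X^k(s)>\overline X^k(t)\big)-\mathbf 1\big(\overline X^k(s)<\underline X^k(t)\big).$$

For a comparison function $h$, put

$$U_s=\sum_{t=1}^P h(s,t),\qquad S_r=\sum_{s\le r}U_s,\qquad V=\sum_{s=1}^PU_s^2,\qquad W_P=\frac{\max_r|S_r|}{\sqrt V},$$

with $0/0=0$. The reported $p$-value is $Pval(W_P)$, where $Pval(b)=\mathbb P(\sup|B|>b)$ and $B$ is a Brownian bridge.

*TopRank* is the case $K=1$, $h=h^1$. *DTopRank* uses the same comparison with $(\underline Z,\overline Z)$ in place of the local bounds. We also consider *summed comparisons*, $h=\sum_kh^k$, following the idea of combining marginal rank statistics (Wei and Lachin, 1984).

### 2.2 The null hypothesis

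An address is not attacked when the following holds.

$(H_0)$: the vectors $N(t)=(N^1(t),\dots,N^K(t))$, $1\le t\le P$, are i.i.d.

No stationarity is required of the thresholds. We call them *oblivious* if their whole array is independent of the counts. We call them *reactive* if each $N(t)$ is independent of $(N(1),\dots,N(t-1),C(1),\dots,C(t))$. Reactive thresholds may depend on past counts, but cannot anticipate the current one. Any threshold sequence can be produced by sending suitable traffic to $M$ other addresses.

## 3 Application to a single monitor

### 3.1 Performance under oblivious thresholds

The following theorem covers *TopRank* when $K=1$.

**Theorem 1.** *Fix $K$, and use summed comparisons. For every $b>0$ and every sequence $m_P\to\infty$,*

$$\limsup_{P\to\infty}\ \sup\ \mathbb P\big(W_P>b,\ V\ge m_PP^2\big)\le Pval(b).$$

*The supremum is over all oblivious thresholds and all counts satisfying $(H_0)$ with $N^1(t),\dots,N^K(t)$ independent.*

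**Remark 1.** The counts may be discrete. The condition on $V$ is observable and permits very heavy censoring, since $V\sim P^3/3$ for one uncensored continuous series. If $m_P=o(P)$, that case attains the bound. Stationary censoring is therefore asymptotically least favourable for *TopRank*.

### 3.2 Performance under reactive thresholds

Independence of each count from its own threshold is not enough for this conclusion.

**Theorem 2.** *There are absolute constants $\kappa_1,\kappa_2,\kappa_3>0$ with the following properties. Let $K=1$, and let the counts satisfy $(H_0)$ with a continuous c.d.f.*

*(i) There are reactive thresholds for which $\mathbb P(W_P\ge\kappa_1\sqrt{\log P})\to1$ and $V/P^2\to\infty$ in probability. They use a single look at the past, and only at censored data.*

*(ii) For all reactive thresholds, all $P\geq2$ and all $b\ge\kappa_2\sqrt{\log P}$,*

$$\mathbb P(W_P\ge b)\le e^{-\kappa_3b^2}.$$

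**Remark 2.** In (i), the reported $p$-value is polynomially small in $P$. The deviation occurs at a predetermined split, so it also affects Gehan's two-sample test when the follow-up of the second cohort is chosen after seeing the first.

**Remark 3.** Optional stopping of a random walk only produces the order $\sqrt{\log\log P}$. Here the thresholds select a whole monotone weight function, and they gain a fixed amount on each of about $\log P$ scales. A similar logarithm appears in tests against monotone densities (Groeneboom and Pyke, 1983).

## 4 Application to aggregated data

In this section, counts and thresholds are integers and the thresholds are oblivious. A $p$-value $\hat p$ is called *valid* if $\mathbb P(\hat p\le\alpha)\le\alpha$ for all $\alpha$, all such thresholds and all counts satisfying $(H_0)$. Counts at different monitors may be dependent, as they are when routes overlap.

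### 4.1 Performance of *DTopRank*

**Theorem 3.** *Let $K\ge2$, assume $(H_0)$, and suppose that*

$$\theta=\mathbb P\Big(\sum_{k<K}N^k(2)>\sum_{k\le K}N^k(1)\Big)>0 .$$

*Let all thresholds be zero, except that $C^K(t)=c$ for $t>P/2$. If $c$ is a large enough constant, the DTopRank statistic satisfies $\mathbb P(W_P\ge\theta\sqrt P/5)\to1$.*

This is the largest possible order, since $W_P\le\sqrt P$. The assumption holds for independent Poisson counts with positive means.

**Remark 4.** One attack produces these thresholds. Let monitor $K$ also see $M-1$ addresses with constant counts above $c$, and one whose count jumps from $0$ to $c$. Let the other monitors see only our address. The constant series have zero scores. In the Poisson case, our address is thus forwarded with probability tending to one as soon as each monitor sends its two most significant series. This does not contradict the limit theorem of Lung-Yut-Fong et al. (2012), which assumes i.i.d. bounds.

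### 4.2 Performance of the best test

One might hope to correct this by applying another test to the intervals $I_t=[\underline Z(t),\overline Z(t)]$. We now determine what such a test can achieve.

Fix $\tau\in(0,1)$. Consider the alternative under which the $I_t$ are independent, with law $Q_1$ for $t\le\tau P$ and $Q_2$ afterwards, both finitely supported. A law $\nu$ on the integers is a *selection* of $Q$ if $z\sim\nu$ and $I\sim Q$ can be coupled so that $z\in I$ (Artstein, 1983). Define

$$\mathcal I=\min_{\nu_1,\nu_2}\ \big\{\tau\,\mathrm{KL}(\nu_1\|\nu)+(1-\tau)\,\mathrm{KL}(\nu_2\|\nu)\big\},\qquad \nu=\tau\nu_1+(1-\tau)\nu_2, \tag{1}$$

where $\nu_j$ ranges over the selections of $Q_j$. A function of the intervals is *invariant* if it is unchanged when the same integer is added to all endpoints. Every rank statistic is invariant.

**Theorem 4.** *Under this alternative, the following hold for every $\varepsilon>0$.*

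*(i) Suppose that the intervals have length less than $2^m$ and that $K\ge2m+1$. Every valid invariant $p$-value based on $(I_t)$ satisfies*

$$\mathbb P\big(\hat p\le e^{-P(\mathcal I+\varepsilon)}\big)\to0 .$$

*If $Q_1$ and $Q_2$ have a common selection, then $\mathbb P(\hat p\le\alpha)\le\alpha$ for all $P$ and $\alpha$.*

*(ii) There is a valid invariant $p$-value, not depending on $(Q_1,Q_2,\tau)$, such that*

$$\mathbb P\big(\hat p\le e^{-P(\mathcal I-\varepsilon)}\big)\to1 .$$

*It remains valid when the thresholds depend arbitrarily on the counts.*

**Remark 5.** Thus, after aggregation, knowing that the censoring is independent does not improve the exponent. The collector can do no better than a worst-case analysis in the sense of Manski (2003). With the $K=15$ monitors of Lung-Yut-Fong et al. (2012), part (i) applies whenever the thresholds sum to at most $127$.

### 4.3 Performance with many monitors

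The local series contain information that their sums lose. To show this, pair each slot with its mirror image and define

$$H_s=\sum_kh^k(s,P+1-s),\qquad \hat p_{\rm pair}=2\exp\left(-\frac{\max_{j\le P/2}\big(\sum_{s\le j}H_s\big)^2}{2\sum_{s\le P/2}H_s^2}\right).$$

**Theorem 5.** *The $p$-value $\hat p_{\rm pair}$ is valid for all $P\geq2$ and $K$.*

*Moreover, fix $1\le r<P$ and let all thresholds equal $c$. Let the counts be independent Poisson variables, with mean $\lambda$ up to slot $r$ and $\lambda'$ afterwards, where $0<\lambda<\lambda'\le c$. As $K\to\infty$:*

*(i) $\hat p_{\rm pair}\to2e^{-\min(r,P-r)/2}$ in probability;*

*(ii) for some $\rho>0$ and all large $K$, every valid $p$-value based on $(I_t)$, invariant or not, satisfies $\mathbb P(\hat p\le\alpha)\le\alpha+2Pe^{-\rho K}$.*

For $P=60$ and $r=30$, the limit in (i) is about $6\times10^{-7}$. By (ii), localizing the same attack from the sums requires a window exponentially long in $K$.

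**Remark 6.** These statements concern a fixed set of monitors. If the contributing monitors are selected from the data, a union bound shows that $(2^K-1)\hat p_{\rm pair}$, computed on the selected set, is valid.

## 5 Conclusion

Record filtering makes the evidence against an address depend on traffic sent elsewhere. With one monitor, this is asymptotically harmless for an independent background, and it costs order $\sqrt{\log P}$ for a reactive one. Once censored counts are added, it is as damaging as arbitrary censoring. Adding local comparisons avoids this loss and uses the series that the monitors already transmit. We have not determined the best constants in Theorem 2, or its analogue for a fixed discrete law.

## A Appendix

We write $\lesssim$ for inequality up to a constant, which is absolute except in Section A.2, where it may depend on $K$.

### A.1 Preliminary identities

The following facts are forms of the classical martingale structure of Gehan's scores (Gill, 1980). Consider one monitor, and put $g_c(x)=\mathbb E\,\mathrm{sign}(x\vee c-N\vee c)$ and $\gamma(c)=\mathbb E g_c(N)^2$.

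**Lemma 1.**

*(a) $h(s,t)=\mathrm{sign}(N(s)\vee c-N(t)\vee c)$, where $c=C(s)\vee C(t)$.*

*(b) $\mathbb Eg_c(N)=0$ and $\mathbb E[g_c(N)g_{c'}(N)]=\gamma(c\vee c')=\gamma(c)\wedge\gamma(c')$.*

*(c) If the recorded counts are distinct, then $V=\sum_s\rho_s(\rho_s+1)$, where $\rho_s=\#\{t:h(s,t)=1\}$.*

*Proof.* We have $h(s,t)=1$ exactly when $N(s)>N(t)\vee C(s)\vee C(t)$, which gives (a).

The variable $g_c(N)$ is centred by symmetry. For $c'\le c$, the function $g_c$ agrees with $g_{c'}$ above $c$ and is constant on $[0,c]$. Hence $g_c(N)=\mathbb E[g_{c'}(N)\mid N\vee c]$, which gives (b).

Finally, $U$ is the sum over recorded $s$ of the vectors $\sum_{t:h(s,t)=1}(e_s-e_t)$, where $(e_s)$ is the canonical basis. If $N(s)>N(s')$, the vector of $s'$ has zero sum, and the vector of $s$ is constant on its support. These vectors are therefore orthogonal, which gives (c). ∎

### A.2 Proof of Theorem 1

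By conditioning, it suffices to treat an arbitrary sequence of laws and deterministic thresholds. We may pass to subsequences. Put

$$g_{st}(x)=\sum_kg^k_{C^k(s)\vee C^k(t)}(x^k),\qquad a_s=\sum_tg_{st}(N(s)),\qquad \beta_s=\sum_tg_{st}(N(t)).$$

Let $v_s=\mathbb Ea_s^2$, $v=\sum_sv_s$ and $L_r=\sum_{s\le r}(a_s-\beta_s)$.

**Linearization.** The variables $\tilde h(s,t)=h(s,t)-g_{st}(N(s))+g_{st}(N(t))$ are bounded and antisymmetric. By Lemma 1, they are centred given either argument, and hence orthogonal for distinct pairs. Since $U_s=a_s-\beta_s+\sum_t\tilde h(s,t)$,

$$\mathbb E\sum_s(U_s-a_s)^2\lesssim P^2. \tag{2}$$

If $v/P^2$ is bounded, then $\mathbb EV=O(P^2)$ and $\mathbb P(V\ge m_PP^2)\to0$. We may thus assume that $v/P^2\to\infty$. As $|a_s|\le KP$, we have $\mathrm{Var}\sum a_s^2\lesssim P^2v$. Together with (2), this gives $V/v\to1$ in probability.

Next,

$$S_r-L_r=\sum_{s<t}\tilde h(s,t)-\sum_{s<t\le r}\tilde h(s,t)-\sum_{r<s<t}\tilde h(s,t).$$

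The last two terms are a forward and a backward martingale in $r$. Doob's inequality gives $\mathbb E\max_r(S_r-L_r)^2\lesssim P^2=o(v)$. It remains to bound $\max_r|L_r|/\sqrt v$.

**Covariance.** Let $\Lambda=\Lambda_{k,y}=\{s:\gamma^k(C^k(s))>y\}$. Lemma 1 and the independence of the monitors give

$$\mathbb E[g_{st}(N)g_{sr}(N)]=\sum_k\int_0^\infty\mathbf 1(s,t,r\in\Lambda_{k,y})\,dy. \tag{3}$$

For $f\in\mathbb R^P$, let $f_\Lambda$ be its average over $\Lambda$, and let $\bar f=\sum v_sf_s/v$. Since $\sum_sf_s(a_s-\beta_s)=\sum_s\sum_t(f_s-f_t)g_{st}(N(s))$,

$$\mathrm{Var}\sum_sf_s(a_s-\beta_s)=\sum_k\int|\Lambda|^2\sum_{s\in\Lambda}(f_s-f_\Lambda)^2dy\le\sum_sv_s(f_s-\bar f)^2.$$

The inequality follows on replacing each $f_\Lambda$ by $\bar f$. It says that, as positive semidefinite matrices,

$$\mathrm{Cov}\big((L_r/\sqrt v)_r\big)\preceq\mathrm{Cov}\big((B(u_r))_r\big),\qquad u_r=\sum_{s\le r}v_s/v. \tag{4}$$

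**Oscillations.** Give an interval $I$ of slots the weight $\omega_I=v_I/v+|I|/P$, where $v_I=\sum_{s\in I}v_s$. The weights of single slots tend to zero uniformly. For fixed $\delta>0$, we can thus split the window into at most $2/\delta+1$ blocks of weight at most $2\delta$.

The sum $\sum_{s\in I}\beta_s$ consists of independent centred terms, one for each $N(t)$, bounded by $K|I|$. Its variance is at most $v_I$ by (3). Hence

$$\mathbb E\Big(\sum_{s\in I}\beta_s\Big)^4\lesssim v_I^2+|I|^2v_I\lesssim v^2\omega_I^2,\qquad \mathbb E\Big(\sum_{s\in I}a_s\Big)^4\lesssim v_I^2+P^2v_I .$$

By Billingsley (1968, Theorem 12.2), the first bound, valid for all intervals, implies that some partial sum of the $\beta_s$ within $I$ exceeds $\varepsilon\sqrt v$ in modulus with probability $\lesssim\omega_I^2/\varepsilon^4$. Doob's inequality handles the $a_s$. Summing over blocks, $L$ oscillates by more than $\varepsilon\sqrt v$ on some block with probability $\lesssim(\delta+o(1))/\varepsilon^4$.

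**Conclusion.** The vector of values of $L/\sqrt v$ at the block ends is a sum of independent centred vectors with entries $O(P/\sqrt v)=o(1)$. Along a subsequence, it converges to a centred Gaussian vector, and the corresponding $u_r$ converge. By Anderson (1955), increasing the covariance of a centred Gaussian vector cannot increase the probability of a symmetric convex set. This comparison is familiar for empirical processes of non-identically distributed data. With (4), it yields

$$\limsup\mathbb P(W_P>b)\le Pval(b-2\varepsilon)+O(\delta/\varepsilon^4).$$

Let $\delta\to0$ and then $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 2(ii)

Let $F$ be the c.d.f. of the counts, and put $\xi_s=-\log F(\overline X(s))$. Given the past and $C(s)$, this is a standard exponential variable, right-censored at $-\log F(C(s))$. Let $D_r$ put a unit mass at $\xi_s$ for each recorded $s\le r$, and set

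$$R_r(y)=\#\{s\le r:\xi_s>y\},\qquad A_r(dy)=R_r(y)\,dy,\qquad\mu_r=D_r-A_r.$$

Almost surely, $h(s,t)=1$ exactly when $s$ is recorded and $\xi_s<\xi_t$. Using also Lemma 1(c),

$$S_r=\int(R_P\,dD_r-R_r\,dD_P)=\int(R_P\,d\mu_r-R_r\,d\mu_P),\qquad V\ge\int R_P^2\,dD_P. \tag{5}$$

With reactive thresholds, these integrals need not be martingales in $y$. We use instead a bound that is uniform over monotone integrands.

**Lemma 2.** *There is an absolute $\kappa\geq2$ such that, for $\kappa\log P\le x\le P$, the following holds with probability at least $1-e^{-x/4}$. For all $r\le P$ and all bounded nonincreasing $w\ge0$,*

$$\Big(\int w\,d\mu_r\Big)^2\le\kappa x\int w^2\,d(D_r+A_r).$$

*Proof.* Fix $r$ and drop it from the notation. For a deterministic, compactly supported step function $f$,

$$\mathbb E\exp\Big(\int f\,dD-\int(e^f-1)\,dA\Big)=1.$$

Indeed, each slot contributes the conditional likelihood ratio of hazard $e^f$ to hazard $1$.

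Put $\phi(u,a)=2\max(u,\sqrt{ua})$. Take disjoint bounded intervals $J_i$, signs $\sigma_i$, and $f=\sigma_i\min(1,\sqrt{u_i/a_i})$ on $J_i$. Since $e^f-1-f\le f^2$, Markov's inequality gives

$$\mathbb P\big(A(J_i)\le a_i\text{ and }\sigma_i\mu(J_i)\ge\phi(u_i,a_i)\text{ for all }i\big)\le e^{-\sum u_i}. \tag{6}$$

**Profiles.** Let $n=\lceil2\log_2P\rceil$, $E_0=[0,1/P)$ and $E_i=[2^{i-1}/P,2^i/P)$ for $1\le i\le n$. These intervals contain all the $\xi_s$, except with probability at most $Pe^{-P}$.

For $i\ge1$, let $y_i$ be $R(2^{i-1}/P)$ rounded up to a power of two, with zero left unchanged. Put $a_i=y_i|E_i|$ and $a_0=1$. Since $R$ is nonincreasing, each of the $2^l$ dyadic subintervals $J$ of $E_i$ of depth $l$ satisfies $A(J)\le a_i2^{-l}$. Moreover,

$$a_i\le4A(E_{i-1}),\qquad i\ge1. \tag{7}$$

The profile $(y_i)$ is nonincreasing, so it has at most $\binom{2n+1}{n}\le4^n$ possible values.

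Fix a deterministic profile. Let $k_i$ be the largest integer $k\ge1$ for which some dyadic subinterval $J$ of $E_i$, of some depth $l\geq0$, satisfies

$$A(J)\le a_i2^{-l},\qquad|\mu(J)|\ge\phi(k+2l,a_i2^{-l}).$$

Put $k_i=0$ if there is none. We have $\sum_l2^{l+1}e^{-2l}<3$. By (6) and a union bound over subintervals and signs, a given value of $(k_i)$ has probability at most $\prod_{k_i\ge1}3e^{-k_i}$. Thus $\mathbb E\exp(\sum k_i/2)\le6^{n+1}$.

Now take a union bound over profiles and over $r$. The realized profiles all satisfy $\sum k_i\le x$, and the $E_i$ cover the data, except with probability at most

$$P\,4^n6^{n+1}e^{-x/2}+Pe^{-P}\le e^{-x/4},$$

provided $\kappa$ is large. We work outside this exceptional event. Put $u_i=k_i+1$ and $G=D+A$.

**The case $a_i\le u_i$.** This includes $i=0$. Here $G(E_i)\le|\mu(E_i)|+2A(E_i)\le4u_i$, so

$$\Big|\int_{E_i}w\,d\mu\Big|\le\Big(4u_i\int_{E_i}w^2dG\Big)^{1/2}.$$

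**The case $a_i>u_i$.** Let $\ell$ be the largest integer with $a_i2^{-\ell}\ge u_i$. At depths $l\le\ell$,

$$|\mu(J)|\le2(1+2l)2^{-l/2}\sqrt{u_ia_i}.$$

At depth $\ell$ we also have $A(J)<2u_i$, so $G(J)\lesssim\sqrt{u_ia_i}$. An initial segment of $E_i$ is a disjoint union of at most one dyadic interval of each depth $l\le\ell$ and part of one further interval of depth $\ell$. Its $\mu$-measure is therefore $\lesssim\sqrt{u_ia_i}$ in modulus. Integrating over the level sets of $w$ and using (7),

$$\Big|\int_{E_i}w\,d\mu\Big|\lesssim w(2^{i-1}/P)\sqrt{u_ia_i}\lesssim\Big(u_i\int_{E_{i-1}}w^2dG\Big)^{1/2}.$$

Finally, $\sum u_i\le x+n+1\le2x$. Summing over $i$ by the Cauchy–Schwarz inequality proves the lemma. ∎

We return to (5), on the event of Lemma 2. Put $\lambda=\kappa x$ and $m=\lceil3\lambda\rceil$. Each atom $y$ of $D_P$ contributes at most $R_P(y)$ to $|S_r|$. The first $m$ atoms thus contribute at most $\sqrt{mV}$. If there are more, let $z$ be the $m$-th.

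For an initial interval $J$ containing $z$, Lemma 2 gives

$$\big(A_P(J)-D_P(J)\big)^2\le\lambda\big(A_P(J)+D_P(J)\big).$$

As $D_P(J)\ge3\lambda$, this forces $A_P(J)\le2D_P(J)$. Put $w_r=R_r\wedge R_r(z)\le w_P$. The nonempty upper level sets of $w_P$ are such intervals, so

$$\int w_P^2\,d(D_P+A_P)\le3V.$$

Apply Lemma 2 to $w_P$ and to $w_P\mathbf 1_{[0,z]}$, and subtract. This gives $|\int_{(z,\infty)}R_P\,d\mu_r|\le2\sqrt{3\lambda V}$. Using $w_r$ gives the same bound for $\int_{(z,\infty)}R_r\,d\mu_P$. Hence

$$W_P\le\sqrt m+4\sqrt{3\lambda}<9\sqrt{\kappa x}.$$

Take $x=b^2/(81\kappa)$. The case $x>P$ is trivial because $W_P\le\sqrt P$. ∎

### A.4 Proof of Theorem 2(i)

The variables $T_s=1-F(N(s))$ are uniform. Say that a slot has *level* $p$ if its threshold $c$ satisfies $1-F(c)=p$; it is then recorded when $T_s<p$. In these coordinates, the functions of Lemma 1 are

$$g_p(T)=(1-2T)\mathbf 1(T<p)-p\mathbf 1(T\ge p),\qquad\gamma(p)=\int_0^p(1-q)^2dq .$$

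Let $J$ be the largest integer with $2\cdot8^J\le P$. For $0\le j\le J$, put

$$n=8^J,\qquad n_j=n2^{-j},\qquad p_j=8^j/n,$$

so that $n_jp_j=4^j$ and $n_j^3p_j=n^2$. Let $d_0=g_{p_0}$ and $d_j=g_{p_j}-g_{p_{j-1}}$. These functions are centred and bounded by $2$. Lemma 1(b) gives $p_j\lesssim\mathbb Ed_j(T)^2\le p_j$.

**Construction.** The first cohort occupies the first $r=\sum_{j=1}^Jn_j$ slots. Its group $j$ consists of $n_j$ slots of level $p_j$. From its censored data, compute

$$\Delta_j=\sum_{s\le r:\ \text{level of }s\,\ge\, p_j}d_j(T_s).$$

The second cohort occupies the next $r$ slots. Its group $j$ has $n_j$ slots, of level $p_j$ if $\Delta_j>0$ and of level $p_{j-1}$ otherwise. All remaining slots have level $P^{-2}$. With probability at least $1-1/P$, no count exceeds their threshold. All their comparisons then vanish, so we may delete them.

**The numerator.** The conditional mean of $S_r$ given the first cohort is

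$$\Phi=\sum_{j=1}^Jn_j\Big(\sum_{i<j}\Delta_i+\Delta_j^+\Big).$$

For $j\ge1$, $\Delta_j$ is a sum of bounded independent centred terms with variance of order $4^j$. Its fourth moment is $\lesssim16^j$, so Hölder's inequality gives $\mathbb E\Delta_j^+=\mathbb E|\Delta_j|/2\gtrsim2^j$. Hence $\mathbb E\Phi\gtrsim Jn$.

Replacing one variable $T_s$ of the first cohort's group $k$ by an independent copy $T_s'$ changes $\Phi$ by at most

$$2\sum_{i\le k}n_i\big(|d_i(T_s)|+|d_i(T_s')|\big).$$

This has $L^2$ norm at most $4\sum_{i\le k}n_i\sqrt{p_i}\lesssim n/\sqrt{n_k}$. The Efron–Stein inequality gives $\mathrm{Var}\,\Phi\lesssim Jn^2$.

For a later slot $t$ of deterministic level $p_j$, let $\eta_j=\mathbb E(\sum_{s\le r}h(s,t))^2$. By Lemma 1, each term $\mathbb E[h(s,t)h(s',t)]$ is at most twice the smallest of the levels involved, also when $s=s'$. Thus

$$\eta_j\le2\sum_{i\le j}p_i(2n_i)^2\lesssim n^2/n_j.$$

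The slots of the second cohort are independent given the first, so

$$\mathbb E(S_r-\Phi)^2\le\sum_{j=1}^Jn_j(\eta_j+\eta_{j-1})\lesssim Jn^2.$$

By Chebyshev's inequality, $S_r\gtrsim Jn$ with probability tending to one.

**The denominator.** For a recorded slot $s$, let $j\ge1$ be the smallest index with $T_s<p_j$. Then $s$ and all slots $t$ with $h(s,t)=1$ lie in groups of index at least $j$. These groups contain at most $4n_j$ slots. Let $b_j$ count those among them with $T_t<p_j$. Lemma 1(c) gives

$$V\le16\sum_jn_j^2b_j .$$

Each $b_j$ is binomial, with mean and variance at most $4^{j+1}$. The last sum therefore has mean at most $4Jn^2$ and standard deviation at most $2n^2$. Hence $V\le65Jn^2$, and so $W_P\gtrsim\sqrt J$, with probability tending to one.

Finally, $W_P^2\lesssim J$ with probability tending to one by part (ii). Then $V\ge S_r^2/W_P^2\gtrsim Jn^2\gtrsim P^2\log P$. ∎

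### A.5 Proof of Theorem 3

Let $s\le P/2<t$. The total in slot $s$ is known exactly. As $c\to\infty$, we have $\overline Z(t)\to\infty$, and $\underline Z(t)$ eventually equals $\sum_{k<K}N^k(t)$. Hence $\mathbb Eh(s,t)\to-\theta$.

Fix $c$ with $|\mathbb Eh(s,t)|>0.9\,\theta$. Comparisons on disjoint pairs of slots are independent, so $\mathrm{Var}\,S_{\lfloor P/2\rfloor}=O(P^3)$. Thus $S_{\lfloor P/2\rfloor}/P^2\to\mathbb Eh(s,t)/4$ in probability. The result follows from $V\le P^3$. ∎

### A.6 Proof of Theorem 4

**Lemma 3.** *Fix $m$ and put $A=2(2^m+m)$. There are threshold vectors $c_1,c_2$ for $2m+1$ monitors with the following property. Let $I_1,I_2$ be intervals with nonnegative integer endpoints and lengths less than $2^m$, having a common integer point $z$. Then there is a count vector whose aggregated interval under $c_j$ is $I_j+A$, for both $j=1$ and $j=2$.*

*Proof.* Use monitors $(j,i)$, for $j=1,2$ and $0\le i<m$, and one spare monitor. The vector $c_j$ has threshold $2^i$ at $(j,i)$ and zero elsewhere.

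Let $l_j$ be the left endpoint of $I_j$, and write its length as $\sum_{i\in B_j}2^i$. For $i\notin B_j$, give $(j,i)$ the count $2^i+1$. For $i\in B_j$, choose integer counts in $[0,2^i]$ with sum $z-l_j$. These counts total at most $A$. Choose the spare count so that the grand total is $z+A$.

Under $c_j$, the censored counts sum to $z-l_j$, so $\underline Z=l_j+A$. Also, $\overline Z-\underline Z=\sum_{i\in B_j}2^i$. ∎

**Proof of (i).** Let $\nu_1,\nu_2$ attain (1), and fix couplings showing that they are selections. Draw $z\sim\nu$. Given $z$, draw an interval from its conditional law in the $j$-th coupling, using $\{z\}$ if $\nu_j(z)=0$. Let $Q_j'$ be the law of this interval. By the data processing inequality,

$$\mathrm{KL}(Q_j\|Q'_j)\le\mathrm{KL}(\nu_j\|\nu).$$

Both intervals contain $z$. Applying Lemma 3 independently in each slot gives counts satisfying $(H_0)$; any extra monitors stay idle. Use $c_1$ up to time $\tau P$ and $c_2$ afterwards. Validity and invariance then give $\mathbb P'(\hat p\le\alpha)\le\alpha$, where $\mathbb P'$ is the alternative with each $Q_j$ replaced by $Q_j'$.

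If there is a common selection, then $\mathbb P'=\mathbb P$. In general, we use the standard change of measure (Bahadur, 1971). By the law of large numbers, $P^{-1}\log(d\mathbb P/d\mathbb P')$ converges under $\mathbb P$ to a constant at most $\mathcal I$. Therefore

$$\mathbb P\big(\hat p\le e^{-P(\mathcal I+\varepsilon)}\big)\le\mathbb P\Big(\frac{d\mathbb P}{d\mathbb P'}>e^{P(\mathcal I+\varepsilon/2)}\Big)+e^{-P\varepsilon/2}\to0 .$$

**Proof of (ii).** For an integer sequence $z=(z_1,\dots,z_P)$, let $d(z)$ be its number of distinct values. Let $n_{a,r}$ count the occurrences of $a$ up to slot $r$. Define

$$q_r(z)=\binom Pr^{-1}\prod_a\binom{n_{a,P}}{n_{a,r}},\qquad \hat p=\max_{z:\ z_t\in I_t\ \forall t}\ \min_{1\le r<P}\ (P+1)^{d(z)+1}q_r(z).$$

Whatever the thresholds, the true totals form an admissible sequence $z$. Under $(H_0)$ and given their multiset, the vector $(n_{a,r})_a$ takes at most $(P+1)^{d(z)}$ values, and $q_r(z)$ is the probability of the observed one. Thus $q_r(z)\le x$ has conditional probability at most $(P+1)^{d(z)}x$. A union bound over $r$ proves validity. Invariance is clear.

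Under the alternative, $d(z)$ is bounded over all admissible $z$. Take $r=\lfloor\tau P\rfloor$, and let $\hat\nu_1,\hat\nu_2$ be the empirical laws of $z$ on the two segments. By Stirling's formula, $-P^{-1}\log q_r(z)$ equals the expression minimized in (1), evaluated at $(\hat\nu_1,\hat\nu_2)$, up to a uniform $o(1)$.

The empirical laws of the intervals converge in probability to $Q_1$ and $Q_2$. By compactness, the distance from $\hat\nu_j$ to the set of selections of $Q_j$ then tends to zero in probability, uniformly in $z$. Since the expression in (1) is continuous, $-P^{-1}\log\hat p\ge\mathcal I-o_{\mathbb P}(1)$. ∎

### A.7 Proof of Theorem 5

Condition on the thresholds. By Lemma 1(a), exchanging $N(s)$ and $N(P+1-s)$ changes the sign of $H_s$. Under $(H_0)$, the $H_s$ are thus independent and symmetric. Given their moduli, Hoeffding's maximal inequality bounds the probability that $\max_j|\sum_{s\le j}H_s|/(\sum H_s^2)^{1/2}\ge b$ by $2e^{-b^2/2}$. This proves validity.

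**Proof of (i).** For $s\le\min(r,P-r)$, the two paired slots lie on opposite sides of the change. Then $H_s/K$ converges in probability to a constant independent of $s$, which is nonzero because the laws of $N^k\vee c$ before and after the change are strictly stochastically ordered. For the other $s$, $H_s/K\to0$. Substitution gives the limit.

**Proof of (ii).** In every slot, $\mathbb E\underline X^k<c<\mathbb E\overline X^k$. By Chernoff's bound, the event $\mathcal E$ that all $I_t$ contain $z=Kc$ has probability at least $1-2Pe^{-\rho K}$.

Let $l$ be the largest integer with $2^l-1\le z$. For large $K$, we have $l+2\le K$. Consider an address with the constant count vector

$$\big(1,2,\dots,2^{l-1},\ z-2^l+1,\ 0,\dots,0\big).$$

Its subset sums cover $\{0,\dots,z\}$. Any integer interval $[a,b]$ with $0\le a\le z\le b$ can be produced as follows. Choose monitors whose counts sum to $z-a$, and give them thresholds equal to their counts. Give the last monitor the threshold $b-z$, and all others zero.

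Draw the target intervals from their law under the attack, conditioned on $\mathcal E$. The resulting thresholds are oblivious, because the counts are constant. Validity gives $\mathbb P(\hat p\le\alpha\mid\mathcal E)\le\alpha$, and (ii) follows. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Artstein, Z. (1983). Distributions of random sets and random selections. *Israel J. Math.* 46, 313–324.

Bahadur, R. R. (1971). *Some Limit Theorems in Statistics*. SIAM.

Bauer, P. and Posch, M. (2004). Letter to the editor. *Statist. Med.* 23, 1333–1334.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Breslow, N. (1970). A generalized Kruskal–Wallis test for comparing K samples subject to unequal patterns of censorship. *Biometrika* 57, 579–594.

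Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika* 52, 203–223.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124.

Gombay, E. and Liu, S. (2000). A nonparametric test for change in randomly censored data. *Canad. J. Statist.* 28, 113–121.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11, 328–345.

Hušková, M. and Neuhaus, G. (2004). Change point analysis for censored data. *J. Statist. Plann. Inference* 126, 207–223.

Janssen, A. (1991). Conditional rank tests for randomly censored data. *Ann. Statist.* 19, 1434–1456.

Lévy-Leduc, C. and Roueff, F. (2009). Detection and localization of change-points in high-dimensional network traffic data. *Ann. Appl. Statist.* 3, 637–662.

Lung-Yut-Fong, A., Lévy-Leduc, C. and Cappé, O. (2012). Distributed detection/localization of change-points in high-dimensional network traffic data. *Statist. Comput.* 22, 485–496. arXiv:0909.5524.

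Magirr, D., Jaki, T., Koenig, F. and Posch, M. (2014). Adaptive survival trials. arXiv:1405.1569.

Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.

Mantel, N. (1967). Ranking procedures for arbitrarily restricted observation. *Biometrics* 23, 65–78.

Wei, L. J. and Lachin, J. M. (1984). Two-sample asymptotically distribution-free tests for incomplete multivariate observations. *J. Amer. Statist. Assoc.* 79, 653–661.
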